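\documentclass[sigconf,nonacm]{acmart}
\usepackage{enumitem}

\newcommand{\byzsgd}{\textsc{ByzSGD}}
\newcommand{\median}{\emph{Median}}
\newcommand{\mda}{\emph{MDA}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1}~}

\begin{document}
\title{A Short Convergence Proof for Genuinely Distributed Byzantine Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\byzsgd{}, due to El-Mhamdi, Guerraoui, Guirguis, Hoang and Rouault, trains a model over an asynchronous network in which almost a third of the workers and almost a third of the parameter servers may be Byzantine. Its correctness theorem says that the gradient of the loss tends to zero at every correct server. The original argument takes fifteen lemmas and then appeals to the convergence theorem for a single trusted server.

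We give a self-contained proof in four short lemmas. It follows the \emph{largest loss on the bounding box} of the correct servers' models. A coordinate-wise median cannot increase this quantity, so the displacement caused by the median never has to be estimated. The proof gives almost sure and mean-square convergence for every admissible quorum size and gather period, and it uses no martingale convergence theorem. The original noise conditions, as printed, cannot hold forever. We work under weaker ones that can, and obtain the original theorem as a corollary.
\end{abstract}

\maketitle

\section{Introduction}

\paragraph{Learning without a trusted server.}
Robust gradient aggregation protects stochastic gradient descent (SGD) from Byzantine workers~\cite{krum,bulyan}, provided that the aggregating server is honest. \byzsgd{}~\cite{byzsgd} removes this proviso by replicating the server. The replicas update their models separately, and every $T$ steps each one replaces its model with the coordinate-wise median of the models it receives. The main theorem of~\cite{byzsgd} states that the gradient of the loss vanishes in the limit at all correct replicas.

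\paragraph{Where the difficulty lies.}
The proof in~\cite{byzsgd} follows one server and presents its trajectory as a run of SGD. The obstacle is the median, which can move that server as far as a gradient step does, in a direction that the adversary influences. One must bound the spread of the servers by a multiple of the learning rate, fold the median's displacement into an effective gradient, and check that this gradient meets the angle and moment conditions of~\cite[Proposition~2]{krum}. That proposition in turn rests on Bottou's confinement and quasi-martingale arguments~\cite{bottou}.

\paragraph{Contributions.}
We follow the smallest axis-parallel box $B_t$ that contains the correct models, and we measure progress on the loss $L$ by
\[
  V_t \triangleq \max_{x\in B_t} L(x).
\]
A median never leaves the box, so it cannot increase $V_t$. After a gradient step, every point of the new box is an approximate gradient step away from a point of the old box. The usual descent inequality therefore applies to $V_t$, and summing it leads to the theorem.

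The argument uses no effective gradient, confinement, higher moments or independence between workers, and it quotes no convergence theorem for SGD. It also covers the whole range announced in~\cite{byzsgd}: $n_{ps}\ge 3f_{ps}+2$ servers, $f_{ps}$ of them Byzantine, and any period $T$. The contraction argument written there restricts the quorum size in a way that forces $n_{ps}\ge5f_{ps}+4$, and the drift recursion there applies the median at every step~\cite[Appendices C.3 and C.4]{byzsgd}.

One original hypothesis bounds the gradient away from zero, which contradicts the conclusion. Our proof makes no use of this contradiction. We prove the theorem under weaker, satisfiable hypotheses, and then check that the original ones imply them.

Section~\ref{sec:model} gives the model and both sets of hypotheses. Section~\ref{sec:algo} recalls the algorithm, and Section~\ref{sec:proof} contains the entire proof. Section~\ref{sec:conc} discusses related work and open questions. Appendix~\ref{app:example} shows that the problematic hypothesis cannot just be deleted.

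\section{Background and Model}
\label{sec:model}

\subsection{Smooth Losses and Boxes}
Norms and diameters are Euclidean. If the gradient of $L:\R^d\to\R$ is $l$-Lipschitz, integration along a segment gives
\begin{equation}\label{eq:smooth}
  L(x-\eta G)\le L(x)-\eta\langle\nabla L(x),G\rangle+\tfrac l2\eta^2\norm{G}^2 .
\end{equation}
A \emph{box} is a product of $d$ compact intervals. The \emph{bounding box} of finitely many vectors is the smallest box that contains them. For a real random variable $X$, we write $\rms{X}\triangleq(\E X^2)^{1/2}$.

\subsection{System Model}
We use the asynchronous model of~\cite{byzsgd}. Of the $n_{ps}$ servers, $h_{ps}=n_{ps}-f_{ps}$ are correct. Of the $n_w$ workers, $h_w=n_w-f_w$ are correct. An omniscient adversary controls the other nodes, which may stay silent or send different vectors to different recipients. A node proceeds once it holds a \emph{quorum} of vectors for the current round, from $q_{ps}$ distinct servers or $q_w$ distinct workers, where
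\[
  2f_{ps}+2\le q_{ps}\le h_{ps},\qquad 2f_w+1\le q_w\le h_w .
\]
Such sizes exist exactly when $n_{ps}\ge3f_{ps}+2$ and $n_w\ge3f_w+1$.

Executions are ordered by logical steps $t=0,1,\dots$ At step $t$, correct server $j$ holds a model $\theta_t^{(j)}$, and correct worker $k$ draws an estimate $g_t^{(k)}$ of the gradient at a point $x_t^{(k)}$. All correct servers start from the same fixed $\theta_0$. The history $\F_t$ comprises everything that precedes the drawing of these estimates, including the $\theta_t^{(j)}$ and $x_t^{(k)}$. Every $T$-th step is a \emph{gather} step, which ends with an exchange of models among the servers. Table~\ref{tab:notation} defines the quantities that we track.

\begin{table}[t]
\caption{Notation. The indexes $j$ and $k$ range over correct servers and correct workers, respectively.}
\label{tab:notation}
\begin{tabular}{cl}
$B_t$ & Bounding box of the models $\theta_t^{(j)}$\\[0.5mm]
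$w_t$ & Diameter of $B_t$\\[0.5mm]
$V_t$ & $\max_{x\in B_t}L(x)$\\[0.5mm]
$\Gamma_t$ & $\max_{x\in B_t}\norm{\nabla L(x)}$\\[0.5mm]
$\gamma_t$ & $\rms{\Gamma_t}$\\[0.5mm]
$\eps_t$ & $\max_k\norm{g_t^{(k)}-\nabla L(x_t^{(k)})}$\\[0.5mm]
$b$ & $3\sqrt{\min(d,h_{ps})}$
\end{tabular}
\end{table}

\subsection{Convergence Conditions}
\label{sec:conditions}

\paragraph{Our conditions.}
We assume the following, for some constants $\rho\in(0,1]$, $\beta\ge0$ and $\alpha\in[0,1)$.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item $L\ge0$ and $\nabla L$ is $l$-Lipschitz. The learning rates $\eta_t>0$ are deterministic, $\eta_t\to0$ and $\sum_t\eta_t=\infty$.
\item At each gather step, conditionally on the history before the servers' exchange, any given set of $\lceil q_{ps}/2\rceil$ correct servers is contained in the quorums of all correct servers with probability at least $\rho$.
\item $\E[\eps_t^2\mid\F_t]\le\beta^2\Gamma_t^2$ for all $t$.
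\item $b\,\E[\eps_t\mid\F_t]\le\alpha\Gamma_t$ for all $t$.
\end{enumerate}
These conditions allow nonzero noise. Suppose that an estimate $g$ drawn at any point $x$ satisfies $\E\norm{g-\nabla L(x)}^2\le s^2\norm{\nabla L(x)}^2$, a condition of the type used in~\cite{krum}. Since $x_t^{(k)}\in B_t$ (Lemma~\ref{lem:median}), (A3) holds with $\beta=s\sqrt{h_w}$, and (A4) holds when $b\beta<1$.

\paragraph{The original conditions.}
The hypotheses of~\cite[Section~2.5, Appendices B.1 and C.1]{byzsgd} include (A1). They also require unbiased estimates whose expected error, given the past, is at most $\sigma'$ in norm, and the following three conditions.
\begin{itemize}[leftmargin=2em]
\item[(D)] A \emph{delivering configuration} lists, for each correct server, the other correct servers in its quorum. Each list may be any set of between $q_{ps}-f_{ps}-1$ and $q_{ps}-1$ of them. At a gather step, whatever the past, every configuration has probability at least $\rho$.
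\item[(V)] For some $\kappa>1$ and all $k$, $t$ and $\theta$,
\[
  \kappa\,\frac{2f_w}{h_w}\Bigl(\E\norm{g_t^{(k)}-\E g_t^{(k)}}^2\Bigr)^{1/2}\le\norm{\nabla L(\theta)},
\]
where the expectations are over the draw at step $t$.\footnote{We take $f_w\ge1$ here. So does~\cite{byzsgd}, which describes (V) as a bound $h_w/(2f_w)$ on a ratio and states its lemmas on \mda{} for $f\ge1$. Theorem~\ref{thm:main} also allows $f_w=0$.}
\item[(G)] $\norm{\nabla L(\theta_t^{(j)})}\ge9h_w\sigma'+Cdl^2/\rho$ for every correct server $j$, where $C$ is a constant supplied by the analysis.
\end{itemize}
We will not need the remaining hypotheses of~\cite{byzsgd}.

Conditions (V) and (G) call for comment. By~\eqref{eq:smooth} and $L\ge0$, we have $\inf_\theta\norm{\nabla L(\theta)}=0$. Read literally, (V) thus forces the noise to vanish. Its natural reading, which we call \emph{local}, takes $\theta=x_t^{(k)}$. We cover both readings. As for (G), a positive lower bound on the gradient cannot persist in an execution that converges. Condition (A4) is the part of (G) that matters. It compares the gradient with the \emph{current} noise, so that the two can tend to zero together.

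\section{The \byzsgd{} Algorithm}
\label{sec:algo}

\subsection{The Aggregation Rules}
The median of $q$ numbers is the average of the $\lceil q/2\rceil$-th smallest and the $\lceil q/2\rceil$-th largest. \median{} applies this rule to each coordinate of $q_{ps}$ vectors.

\emph{Minimum-Diameter Averaging} (\mda{}) takes $q_w$ vectors, selects $q_w-f_w$ of them with the smallest possible diameter, and returns their average. Ties may be broken arbitrarily.

\subsection{The Training Loop}
Step $t$ of \byzsgd{}~\cite{byzsgd} has three parts.
\begin{enumerate}[leftmargin=*]
\item Worker $k$ sets $x_t^{(k)}$ to the \median{} of a quorum of the servers' models. It draws $g_t^{(k)}$ and sends it to all servers.
\item Server $j$ sets $G_t^{(j)}$ to the \mda{} of a quorum of gradients and computes $\bar\theta_t^{(j)}=\theta_t^{(j)}-\eta_tG_t^{(j)}$.
\item If $T$ divides $t$, the servers exchange these updated models, and $\theta_{t+1}^{(j)}$ is the \median{} of a quorum of them that includes $\bar\theta_t^{(j)}$. Otherwise $\theta_{t+1}^{(j)}=\bar\theta_t^{(j)}$.
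\end{enumerate}
This is the algorithm of the correctness theorem in~\cite[Section~4]{byzsgd}. We do not treat the separate synchronous variant with filters.

\section{Correctness of \byzsgd{}}
\label{sec:proof}

\begin{theorem}[Correctness of \byzsgd{}]\label{thm:main}
Assume (A1)--(A4). For every $T\ge1$ and every adversary, $\Gamma_t\to0$ and $w_t\to0$, almost surely and in mean square. In particular, for every correct server $j$,
\begin{equation}\label{eq:goal}
  \lim_{t\to\infty}\norm{\nabla L(\theta_t^{(j)})}=0\quad\text{almost surely.}
\end{equation}
\end{theorem}

We first see how one step transforms the box and bound its diameter. We then sum the decrease of $V_t$, and finally deduce the original statement.

\subsection{Contraction of the Box}

\begin{lemma}[Safety and contraction of \median{}]\label{lem:median}
Suppose that the correct servers send vectors with bounding box $B$, of diameter $w$.
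\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The \median{} of any quorum lies in $B$.
\item In the exchange of a gather step, let $w'$ be the diameter of the bounding box of the correct servers' outputs. Then, conditionally on the history before the exchange, $\E\,w'^2\le(1-\rho/5)^2w^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a coordinate, let $[m,M]$ be the corresponding side of $B$, and let $p=\lceil q_{ps}/2\rceil$. At most $f_{ps}<p$ inputs lie outside $[m,M]$. Hence the $p$-th smallest input $a$ and the $p$-th largest input $a'$ satisfy $m\le a\le a'\le M$, which gives (a).

Since $h_{ps}\ge q_{ps}$, one closed half of $[m,M]$ contains the values of $p$ correct servers. By symmetry, let it be the lower half. By (A2), with probability at least $\rho$ all correct servers receive these $p$ values. Each of them then has $a\le(m+M)/2$, so its output $(a+a')/2$ lies in $[m,(m+3M)/4]$. Thus the side never grows, and with probability at least $\rho$ it shrinks to at most $3/4$ of its length. Its expected squared length is at most $(1-7\rho/16)(M-m)^2$. Summing over the coordinates gives (b), because $1-7\rho/16\le(1-\rho/5)^2$.
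\end{proof}

Let $H_t$ be the bounding box of the aggregated gradients $G_t^{(j)}$.

\begin{lemma}[Safety of \mda{}]\label{lem:mda}
If all the correct gradients $g_t^{(k)}$ are within distance $R$ of a vector $c$, then every point of $H_t$ is within distance $bR$ of $c$.
\end{lemma}

\begin{proof}
A quorum contains at least $q_w-f_w$ correct gradients, so the set that \mda{} selects has diameter at most $2R$. This set has more than $f_w$ members, so one of them is correct. All its members are therefore within $3R$ of $c$, and so is their average $G_t^{(j)}$. For $G\in H_t$,
\[
  \norm{G-c}^2\le\sum_{i=1}^d\max_j\bigl(G_t^{(j)}[i]-c[i]\bigr)^2\le\min(d,h_{ps})\,(3R)^2,
\]
where we bound each maximum either by $(3R)^2$ or by the sum over~$j$.
\end{proof}

The set $B_t-\eta_tH_t=\{x-\eta_tG: x\in B_t,\ G\in H_t\}$ is a box, and it contains every $\bar\theta_t^{(j)}$. By Lemma~\ref{lem:median}(a), whether or not $t$ is a gather step,
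\begin{equation}\label{eq:box}
  B_{t+1}\subseteq B_t-\eta_tH_t .
\end{equation}
The same lemma gives $x_t^{(k)}\in B_t$, so $\norm{g_t^{(k)}}\le\Gamma_t+\eps_t$. Put $Z_t\triangleq b(\Gamma_t+\eps_t)$ and $\mu\triangleq b(1+\beta)$. Lemma~\ref{lem:mda} with $c=0$, together with (A3), yields
\begin{equation}\label{eq:size}
  \max_{G\in H_t}\norm{G}\le Z_t,\qquad \rms{Z_t}\le\mu\gamma_t .
\end{equation}
As $\nabla L$ is $l$-Lipschitz, \eqref{eq:box} and~\eqref{eq:size} imply
\begin{equation}\label{eq:slow}
  \Gamma_{t+1}\le\Gamma_t+l\eta_tZ_t .
\end{equation}
In particular, every $\gamma_t$ is finite, by induction. We will bound all error terms by the single sum
\[
  S_N\triangleq\sum_{t<N}\eta_t^2\gamma_t^2 .
\]

\begin{lemma}[Total drift]\label{lem:drift}
For all $N$, $\sum_{t<N}\E\,w_t^2\le(10T\mu/\rho)^2S_N$.
\end{lemma}

\begin{proof}
Let $u_t=\rms{w_t}$, so that $u_0=0$. The box $B_t-\eta_tH_t$ has diameter at most $w_t+2\eta_tZ_t$. Hence $u_{t+1}\le u_t+2\mu\eta_t\gamma_t$. At a gather step, Lemma~\ref{lem:median}(b) multiplies this bound by $1-\rho/5$. Any $T$ consecutive steps include a gather step, so
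\[
  u_t\le(1-\rho/5)\,u_{t-T}+2\mu\sum_{s=1}^{T}\eta_{t-s}\gamma_{t-s}
\]
for all $t\ge0$, where terms with a negative index are zero. Let $U$ be the Euclidean norm of $(u_0,\dots,u_{N-1})$. The triangle inequality in $\R^N$ gives $U\le(1-\rho/5)U+2\mu T\sqrt{S_N}$, which is the claim.
\end{proof}

\subsection{Liveness of the Box}

\begin{lemma}[Descent of the largest loss]\label{lem:descent}
Let $K=10(b+2)lT\mu/\rho+l\mu^2/2$. For all $N$,
\[
  \sum_{t<N}\eta_t\,\E\bigl[\Gamma_t(\Gamma_t-b\eps_t)\bigr]\le L(\theta_0)+KS_N .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:box}, a maximizer of $L$ on $B_{t+1}$ has the form $x-\eta_tG$ with $x\in B_t$ and $G\in H_t$. Let $c=\nabla L(x)$. The gradients at any two points of $B_t$ differ by at most $lw_t$, which has two consequences. First, every correct $g_t^{(k)}$ is within $\eps_t+lw_t$ of $c$, so $\norm{G-c}\le b(\eps_t+lw_t)$ by Lemma~\ref{lem:mda}. Second, $0\le\Gamma_t-\norm{c}\le lw_t$, so $\Gamma_t^2-\norm{c}^2\le2lw_t\Gamma_t$. Therefore
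\begin{align*}
  \langle c,G\rangle&\ge\norm{c}^2-\Gamma_t\norm{G-c}\\
  &\ge\Gamma_t(\Gamma_t-b\eps_t)-(b+2)\,l\,\Gamma_tw_t .
\end{align*}
Since $L(x)\le V_t$, inequalities~\eqref{eq:smooth} and~\eqref{eq:size} give
\[
  \eta_t\Gamma_t(\Gamma_t-b\eps_t)\le V_t-V_{t+1}+(b+2)\,l\,\eta_t\Gamma_tw_t+\tfrac l2\eta_t^2Z_t^2 .
\]
Sum over $t<N$, use $V_0-V_N\le L(\theta_0)$, and take expectations. By~\eqref{eq:size}, $\sum_{t<N}\eta_t^2\,\E Z_t^2\le\mu^2S_N$. By Cauchy--Schwarz and Lemma~\ref{lem:drift},
\[
  \sum_{t<N}\E[\eta_t\Gamma_tw_t]\le\sqrt{S_N}\,\Bigl(\sum_{t<N}\E\,w_t^2\Bigr)^{1/2}\le\frac{10T\mu}{\rho}\,S_N .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $\Gamma_t$ is $\F_t$-measurable, (A4) gives $\E[\Gamma_t(\Gamma_t-b\eps_t)]\ge(1-\alpha)\gamma_t^2$. Lemma~\ref{lem:descent} then shows that
\[
  \sum_{t<N}(1-\alpha-K\eta_t)\,\eta_t\gamma_t^2\le L(\theta_0)\quad\text{for all }N.
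\]
Since $\eta_t\to0$, it follows that
\begin{equation}\label{eq:summable}
  \sum_t\eta_t\gamma_t^2<\infty .
\end{equation}
By~\eqref{eq:slow} and~\eqref{eq:size}, the upward increments of $\Gamma_t^2$ satisfy
\[
  \E\bigl[(\Gamma_{t+1}^2-\Gamma_t^2)^+\bigr]\le(2l\mu+l^2\mu^2\eta_t)\,\eta_t\gamma_t^2 ,
\]
and the right-hand side is summable by~\eqref{eq:summable}. So both $\sum_t(\Gamma_{t+1}^2-\Gamma_t^2)^+$ and $\sum_t\eta_t\Gamma_t^2$ are almost surely finite. A nonnegative sequence with summable upward increments converges, so $\Gamma_t^2$ has a limit. This limit is $0$ because $\sum_t\eta_t=\infty$. The same reasoning applies to the deterministic sequence $\gamma_t^2$, so $\gamma_t\to0$.

Finally, $S_N$ is bounded by~\eqref{eq:summable}, so $\sum_t\E\,w_t^2<\infty$ by Lemma~\ref{lem:drift}. Hence $w_t\to0$ almost surely and in mean square.
\end{proof}

\subsection{The Original Statement}

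\begin{corollary}[Main theorem of~\cite{byzsgd}]\label{cor:original}
The original conditions of Section~\ref{sec:conditions} imply~\eqref{eq:goal}. With (V) as printed, this holds whatever the constant $C$ in (G). With only the local reading of (V), it holds for every $C\ge h_w\sigma'/l^2$.
\end{corollary}

\begin{proof}
We check (A2)--(A4). Let $A$ be a set of $\lceil q_{ps}/2\rceil$ correct servers. Since $|A|\le q_{ps}-1\le h_{ps}-1$, we can extend each $A\setminus\{j\}$ to a list of $q_{ps}-1$ correct servers other than $j$. These lists form a delivering configuration in which every correct quorum contains $A$. So (D) implies (A2).

With (V) as printed, $\eps_t=0$ almost surely, and (A3) and (A4) hold. With the local reading, we bound the maximum over the workers by a sum and use $x_t^{(k)}\in B_t$. This gives
\[
  \E[\eps_t^2\mid\F_t]\le h_w\Bigl(\frac{h_w}{2f_w}\Bigr)^2\Gamma_t^2,\qquad
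  \E[\eps_t\mid\F_t]\le h_w\sigma' .
\]
The first bound is (A3). By (G) and $\rho\le1$,
\[
  \Gamma_t\ge(9+d)\,h_w\sigma'\ge6\sqrt d\,h_w\sigma'\ge2b\,h_w\sigma',
\]
so the second bound gives (A4) with $\alpha=1/2$.
\end{proof}

\paragraph{The constant $C$.}
No value of $C$ is given in~\cite{byzsgd}. There, the term $Cdl^2/\rho$ has to absorb the ratio of the servers' spread to the learning rate, for which the drift recursion of~\cite[Appendix~C.4]{byzsgd} yields at best the bound $24dh_w\sigma'/\rho$. Our value of $C$ makes that term equal to $dh_w\sigma'/\rho$, which is smaller.

\paragraph{Noise that does not vanish.}
One may also read (G) as describing the phase in which training makes progress, the claim being that the gradient comes down to the level of the noise. Lemma~\ref{lem:descent}, which does not use (A4), gives this as well. Under (A1)--(A3) and $\E[\eps_t\mid\F_t]\le h_w\sigma'$, it shows that
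\[
  \sum_{t<N}\eta_t\gamma_t\bigl((1-K\eta_t)\gamma_t-bh_w\sigma'\bigr)\le L(\theta_0)\quad\text{for all }N.
\]
Since $\eta_t\to0$ and $\sum_t\eta_t=\infty$, we get $\liminf_t\gamma_t\le bh_w\sigma'$. This level is at most half the threshold in (G) for the above values of $C$, and it depends on neither $\rho$ nor $T$.

\section{Concluding Remarks}
\label{sec:conc}

\paragraph{Summary.}
The inclusion $B_{t+1}\subseteq B_t-\eta_tH_t$ lets us treat the whole box as one iterate of an inexact gradient method, with the largest loss on the box as its objective. The contraction of \median{} serves only to keep the box small enough for the workers' gradients to be accurate throughout it.

\paragraph{Related work.}
The algorithm and the theorem are due to El-Mhamdi et al.~\cite{byzsgd}. So are the ideas behind Lemmas~\ref{lem:median} and~\ref{lem:mda}: splitting each coordinate range at its midpoint to gain a factor $3/4$, and finding a correct gradient in the set that \mda{} selects (see also~\cite{bulyan}). We only changed the counting, so that it works for all quorum sizes, and passed to boxes. Lemma~\ref{lem:drift} is a summed, mean-square counterpart of their drift recursion. The passage from~\eqref{eq:summable} to a limit, through the upward increments of the squared gradient, follows Bottou~\cite{bottou}. Our comparisons refer to the arXiv text of~\cite{byzsgd}; we did not have access to the proofs in its journal version.

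Roberts and Smyth~\cite{roberts} simplified the analysis of~\cite{krum} for one trusted server. They removed the confinement hypothesis and proved convergence in expectation along a subsequence. Later results without a trusted node~\cite{jungle,monna} need no random delivery and allow heterogeneous data. They concern different algorithms, with growing batches or momentum, and they follow the average of the correct models and bound how far agreement displaces it.

Keeping values within the range of the correct ones is classical in approximate agreement~\cite{dolev}, and $B_t$ is the \emph{trusted hyperbox} of Cambus et al.~\cite{centroid,cambus}. Moreau~\cite{moreau} used the convex hull of the agents' states as a set-valued Lyapunov function for consensus. Sundaram and Gharesifard~\cite{sundaram} tracked the largest and smallest correct values in scalar optimization with adversaries. What we add is the potential $\max_{B_t}L$ for nonconvex descent, which we have not seen used for this purpose.

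\paragraph{Open questions.}
Appendix~\ref{app:example} shows that the local form of (V) tolerates too much noise, but we do not know the best constant in (A4). In particular, the factor $\sqrt{\min(d,h_{ps})}$ comes from the corners of $H_t$, and it would be useful to know how much of it an adversary can exploit. One may also ask whether the same potential shortens the analysis of algorithms with momentum~\cite{monna}.

\appendix

\section{The Variance Condition Alone Does Not Suffice}
\label{app:example}

This appendix is not used in the proof. It explains why we weaken (G) to (A4) instead of deleting it.

\begin{proposition}
With (V) read locally and (G) omitted, the original conditions do not imply~\eqref{eq:goal}.
\end{proposition}

\begin{proof}
Take $d=1$, $L(\theta)=\sqrt{1+\theta^2}$, $\theta_0=1$, $\eta_t=1/(t+5)$ and $(n_w,f_w,q_w)=(4,1,3)$. Draw the delivering configurations uniformly. A correct worker at $x$ returns $(1\pm\frac75)L'(x)$, with independent fair signs. These estimates are unbiased and bounded, and the local form of (V) holds with $\kappa=15/14$. The loss is positive and smooth, with $|L''|\le1$. For $|\theta|\ge1$, its derivative has the sign of $\theta$ and magnitude at least $1/\sqrt2$. So the further hypotheses of~\cite[Appendix~C.1]{byzsgd} hold too.

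Let every server always hear from the same two correct workers and from the Byzantine one, which sends the same value to all servers. By Lemma~\ref{lem:median}(a), all correct nodes then share one model $\theta_t$. The Byzantine worker sends $-\frac95L'(\theta_t)$. Thus \mda{} returns $\zeta_tL'(\theta_t)$, where the $\zeta_t$ are independent and equal $\frac{12}5$, $-\frac25$ and $-\frac{11}{10}$ with probabilities $\frac14$, $\frac14$ and $\frac12$. Their mean is $-\frac1{20}$.

We have $\theta_{t+1}=(1-a_t\zeta_t)\theta_t$, where $a_t=\eta_t/\sqrt{1+\theta_t^2}$ lies in $(0,\eta_t]$, so that $|a_t\zeta_t|<\frac12$. Since $\log(1-z)\ge-z-z^2$ for $|z|\le\frac12$,
\[
  \log\theta_N\ge-\sum_{t<N}a_t\bigl(\zeta_t+\tfrac1{20}\bigr)-6\sum_{t<N}\eta_t^2 .
\]
The first sum is a martingale with bounded second moments, so it converges almost surely. The second sum is bounded. Hence $\inf_t\theta_t>0$ almost surely, and $L'(\theta_t)$ stays away from zero.
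\end{proof}

\end{document}
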